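\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{exam}{\bf Example}[section]
\newtheorem{rem}{\bf Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\T}{{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ee}{\mathrm{e}}

\title{Second-Order Error Bounds and Optimal Convergence Rates\\ for Randomized Core Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the randomized core reduction of Zhang and Wei for ill-posed total least squares (TLS) problems. Their bound on the distance to the truncated TLS solution is replaced by a bound of second order, and by a two-sided estimate that needs neither a spectral gap nor oversampling. We then choose the number of samples by a discrepancy principle. With $q\geq1$ subspace iterations and noise level $\delta$, the method attains the optimal error $O(\delta^{\nu/(\nu+1)})$ for solutions of smoothness $\nu\leq 2q+2$, and no choice of the number of samples extends this range. The constants in the rate are independent of the matrix size for mildly, moderately and severely ill-posed problems, and for all matrices when $q\geq\frac12\log_2 n$.
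\end{abstract}

\section{Introduction}\label{sec_int}

Let
\begin{equation}\label{Axb}
Ax\approx b,\qquad A\in\mathbb{R}^{m\times n},\quad m\geq n,
\end{equation}
be a discrete ill-posed problem, so that $A$ has rank $n$ but many very small singular values. When both $A$ and $b$ contain errors, the TLS method looks for the smallest correction $[E,~f]$ that makes $(A+E)x=b+f$ solvable \cite{VV}. For a given $x$, the smallest such correction has norm $\|b-Ax\|/\sqrt{1+\|x\|^2}$. Paige and Strako\v{s} \cite{PS} showed that orthogonal transformations reduce \eqref{Axb} to a minimal subproblem, its core problem.

A standard regularization is the truncated TLS method \cite{FGHO}. Let $[\tilde A,~\tilde b]$ be the singular value decomposition (SVD) of $[A,~b]$ truncated to rank $t$, and assume as usual that $\tilde Ax=\tilde b$ is solvable. The truncated TLS solution is $\tilde x=\tilde A^\dag\tilde b$, and we put $\tilde r=b-\tilde A\tilde x$.

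To avoid this large SVD, Zhang and Wei \cite{ZW} compute a rank-$r$ approximation $A_r$ of $A$ by randomized subspace iteration \cite{HMT,Gu} and solve the core problem of $A_rx\approx b$. Call the result $\hat x_r$, and put $\hat\sigma_r=\sigma_r(A_r)$ and $\mu_r=\sigma_{r+1}([A_r,~b])$. For $t=k+1\leq r$, their main theorem \cite[Theorem 3.2]{ZW} states that, with high probability,
\begin{equation}\label{old}
\frac{\|\hat x_r-\tilde x\|}{\|\tilde x\|}\leq
\frac{\sigma_{k+1}(A)}{\hat\sigma_r^2-\mu_r^2}
\left[c_1\frac{\|b\|}{\|\tilde x\|}+(2c_1+1)\|A\|
\left(1+\frac{\|A\|\|\tilde r\|/\|\tilde x\|}{\hat\sigma_r^2-\mu_r^2}\right)\right]
\end{equation}
and $\|b-A\hat x_r\|\leq c_1\sigma_{k+1}(A)\sqrt{1+\|\hat x_r\|^2}$. Here $c_1\geq2$ comes from Gu's estimate $\|A-A_r\|\leq(c_1-1)\sigma_{k+1}(A)$. They describe \eqref{old} as pessimistic. In fact $\hat\sigma_r\leq\sigma_{k+1}(A)$, so its right-hand side is at least $5\|A\|/\sigma_{k+1}(A)\geq5$. It therefore leaves open whether the method regularizes.

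Several related methods have been analyzed. Xie, Wei and Xiang \cite{XWX} sample $[A,~b]$ and, under a gap assumption, bound the distance to $\tilde x$ to first order in the discarded singular values. A quantum-inspired method is given in \cite{ZWX}, and Diao \emph{et al.} \cite{DSWY} approximate the optimal TLS cost. Tautenhahn \cite{Tau} proves order-optimal bounds for regularized TLS without randomization. For least squares, random projections and the randomized SVD are used for regularization in \cite{RR,XZ}. The closest estimate of the distance to the exact solution that we know is due to Ito and Jin \cite[Theorem 4.1]{IJ}. It treats smoothness $\nu=1$, and its hypothesis forces $\sigma_{k+1}(A)\leq\sigma_k(A)/2$. Sharp results on the randomized SVD itself, for the Frobenius error and the largest principal angle, appear in \cite{EW,WT}.

We use two known ideas. First, $A_r^\dag b$ is an instance of the least error, or dual least squares, projection method; see \cite[Section 3.3]{EHN} and \cite{GHK,HKKR}. Second, a random projection behaves like a Tikhonov filter. This was shown for the expected projection under stable rank assumptions in \cite{DLLM,DR}, and asymptotically in \cite{LPJBT}. Ill-posed problems have small stable rank, so we prove the version that we need.

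Our results concern the same vectors $\hat x_r$ as in \cite{ZW}.
\begin{itemize}
\item Theorem \ref{thm_ttls} replaces $\|A\|$ and $\|b\|$ in \eqref{old} by quantities of the size of the discarded part, and removes the term with the squared denominator.
\item Theorem \ref{thm_two} bounds the distance from $\hat x_r$ to any fixed vector, including $\tilde x$, from above and below for every spectrum.
\item Theorem \ref{thm_rate}, the main result, shows that the method is an order-optimal regularization when $r$ is chosen by a discrepancy principle.
\item Theorem \ref{thm_sat} shows that the range of smoothness in Theorem \ref{thm_rate} is exact.
\end{itemize}

Section \ref{sec_rand} contains the probabilistic lemmas and the algorithm. The four theorems are proved in Section \ref{sec_err}. Section \ref{sec_ex} examines their hypotheses and sharpness on examples, and Section \ref{sec_con} gives a summary.

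We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal R(\cdot)$ for the range and $\preceq$ for the semidefinite order. The SVD of $A$ is $U\Sigma V^\T=\sum_{i=1}^n\sigma_iu_iv_i^\T$, and $\bar\sigma_i=\sigma_i([A,~b])$. Singular values are in decreasing order, and those whose index exceeds a dimension of the matrix are zero. A Gaussian matrix has independent $N(0,1)$ entries. The data are fixed before the samples are drawn, $\Delta\in(0,1)$ is a failure probability, and $c_\Delta$ denotes constants depending only on $\Delta$.

\section{Randomized Algorithm}\label{sec_rand}

We begin with two standard estimates.

\begin{lem}\emph{\cite[Propositions 10.1 and A.3]{HMT}}\label{lem_hmt}
If $B$ is fixed and $\Gamma$ is Gaussian with at most $w$ columns, then $\mathbb E\|B\Gamma\|\leq\|B\|_F+\sqrt w\|B\|$. If $H$ is an $l\times(l+w-1)$ Gaussian matrix with $l\geq2$ and $w\geq1$, then
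$\mathbb P\{\|H^\dag\|\geq\xi\,\ee\sqrt{l+w-1}/w\}\leq\xi^{-w}$ for $\xi>0$.
\end{lem}

The next two lemmas bound Gaussian quadratic forms from below.

\begin{lem}\label{lem_ball}
Let $g\in\mathbb R^r$ be Gaussian, $a\in\mathbb R^r$ fixed, and $R$ positive definite with $\tr R\leq1$. For $0<\zeta\leq1$,
\begin{equation}\label{ball}
\mathbb P\left\{(g+a)^\T R(g+a)\leq\zeta^2(1+g^\T Rg)\right\}\leq\zeta\sqrt{\ee/\tr R}.
\end{equation}
In particular, $\mathbb P\{\|g\|\leq\zeta\sqrt r\}\leq\zeta\sqrt{\ee}$.
\end{lem}

\begin{proof}
We may take $R=\diag(\rho_i)$. The indicator of the event is at most
\[
\exp\left(\tfrac12\left[1+g^\T Rg-\zeta^{-2}(g+a)^\T R(g+a)\right]\right).
\]
The quadratic $(1-\rho_i)\xi^2+\zeta^{-2}\rho_i(\xi+a_i)^2$ is nonnegative, with leading coefficient $1+(\zeta^{-2}-1)\rho_i$. Integrating each coordinate bounds the probability by $\sqrt{\ee}\prod_i(1+(\zeta^{-2}-1)\rho_i)^{-1/2}$. Moreover,
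\[
\prod_i\left(1+(\zeta^{-2}-1)\rho_i\right)\geq1+(\zeta^{-2}-1)\tr R\geq\zeta^{-2}\tr R.
\]
For the last assertion take $a=0$ and $R=I/r$.
\end{proof}

For a positive semidefinite matrix $C$, put $N_C(\kappa)=\tr\left(C(C+\kappa I)^{-1}\right)$.

\begin{lem}\label{lem_trace}
Let $C\succeq0$ be $n\times n$ of rank at least $r$, with $N_C(\kappa)\leq r-\epsilon$ for some $\kappa>0$ and $0<\epsilon<1$. Let $G'\in\mathbb R^{n\times r}$ and $g\in\mathbb R^r$ be independent and Gaussian, let $a$ be a function of $G'$, and put
\begin{equation}\label{SR}
S=G'^\T CG',\qquad R=\min\{\kappa,\,1/\tr S^{-1}\}\,S^{-1}.
\end{equation}
Then the event in \eqref{ball} has probability at most $2\zeta\sqrt{\ee(1+1/\epsilon)}$.
\end{lem}

\begin{proof}
We first show that, for $\xi>0$,
\begin{equation}\label{tail}
\mathbb P\{\kappa\tr S^{-1}\leq\xi\}\leq(1+1/\epsilon)\xi.
\end{equation}
Call this event $\mathcal A$, and suppose that its probability $\pi$ is positive. By rotation invariance we may write $S=\sum_jc_jg_jg_j^\T$, where the $c_j$ are the eigenvalues of $C$ and the $g_j$ are independent Gaussian vectors. Put
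\[
\lambda=\epsilon\kappa/\xi,\qquad S_j=S-c_jg_jg_j^\T,\qquad t_j=g_j^\T(S_j+\lambda I)^{-1}g_j.
\]
On $\mathcal A$ we have $\lambda\tr(S+\lambda I)^{-1}\leq\epsilon$, so the Sherman--Morrison formula gives
\begin{equation}\label{loo}
r-\epsilon\leq\tr\left(S(S+\lambda I)^{-1}\right)=\sum_j\frac{c_jt_j}{1+c_jt_j}.
\end{equation}
By interlacing, $\tr(S_j+\lambda I)^{-1}\leq\tr(S+\lambda I)^{-1}+1/\lambda$. Thus $\mathcal A$ is contained in the event $\mathcal A_j=\{\tr(S_j+\lambda I)^{-1}\leq(1+\epsilon)/\lambda\}$. Since $S_j$ is independent of $g_j$,
\[
\mathbb E[t_j\mid\mathcal A]\leq\frac{\mathbb E[t_j1_{\mathcal A_j}]}{\pi}\leq\frac{1+\epsilon}{\lambda\pi}.
\]
Take the expectation of \eqref{loo} conditionally on $\mathcal A$. Jensen's inequality gives $r-\epsilon\leq N_C(\lambda\pi/(1+\epsilon))$. As $N_C$ is strictly decreasing, $\lambda\pi/(1+\epsilon)\leq\kappa$, which is \eqref{tail}.

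Now $\tr R=\min\{\kappa\tr S^{-1},1\}$, so \eqref{tail} yields
\[
\mathbb E(\tr R)^{-1/2}\leq\int_0^\infty\min\{1,(1+1/\epsilon)\xi^{-2}\}\,d\xi=2\sqrt{1+1/\epsilon}.
\]
Apply Lemma \ref{lem_ball} conditionally on $G'$.
\end{proof}

In the next two lemmas, $D=\diag(d_i)$ is an $n\times n$ positive diagonal matrix, $G\in\mathbb R^{n\times r}$ is Gaussian, and $\Pi$ is the orthogonal projector onto $\mathcal R(DG)$. We have $\mathcal R(DG)^\perp=D^{-1}\mathcal R(G)^\perp$, and $\mathcal R(G)^\perp$ is uniformly distributed. Hence
\begin{equation}\label{dual}
I-\Pi\ \text{ is distributed as the projector associated with $D^{-1}$ and $n-r$ samples.}
\end{equation}

\begin{lem}\label{lem_proj}
For $1\leq j\leq n$ define $\kappa_j>0$ by $N_{D^2}(\kappa_j)=j-\frac12$. Put $\kappa_{n+1}=0$ and $F_j=D^2(D^2+\kappa_jI)^{-1}$. For fixed $x\in\mathbb R^n$ and $1\leq r\leq n$, each of the four inequalities
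\begin{align}
\tfrac{\Delta}{9}\|F_r^{1/2}x\|&\leq\|\Pi x\|\leq\tfrac9\Delta\|F_r^{1/2}x\|,\label{proj1}\\
\tfrac{\Delta}{9}\|(I-F_{r+1})^{1/2}x\|&\leq\|(I-\Pi)x\|\leq\tfrac9\Delta\|(I-F_{r+1})^{1/2}x\|\label{proj2}
\end{align}
holds with probability at least $1-\Delta$.
\end{lem}

\begin{proof}
If $r=n$, then $\Pi=F_{n+1}=I$ and $\frac12I\preceq F_n\preceq I$, and the claim is clear. Let $r<n$ and $x\neq0$. Since $N_{D^{-2}}(1/\kappa)=n-N_{D^2}(\kappa)$, the duality \eqref{dual} interchanges \eqref{proj1} and \eqref{proj2}. It suffices to prove the lower bound in \eqref{proj1} and the upper bound in \eqref{proj2}. Let $g$ and $G'$ be as in Lemma \ref{lem_trace}.

\emph{Lower bound.} Put $\kappa=\kappa_r$, $\phi=\|F_r^{1/2}x\|$ and $v=\sqrt\kappa\,D(D^2+\kappa I)^{-1}x/\phi$. Then
\[
\|v\|<1,\qquad\|Dv\|^2\leq\kappa,\qquad x^\T Dv=\sqrt\kappa\,\phi.
\]
With $W=(I-vv^\T)^{1/2}$ we may realize $G$ as $vg^\T+WG'$. The matrix $C=WD^2W$ has the eigenvalues of $DW^2D\preceq D^2$, so $N_C(\kappa)\leq r-\frac12$. Define $S$ and $R$ by \eqref{SR}. From $S\preceq\kappa R^{-1}$ and $gg^\T\preceq(g^\T Rg)R^{-1}$ we get
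\[
G^\T D^2G\preceq2\kappa gg^\T+2S\preceq2\kappa(1+g^\T Rg)R^{-1}.
\]
Also $G^\T Dx=\sqrt\kappa\,\phi\,(g+a)$, where $a$ depends only on $G'$. Therefore
\[
\|\Pi x\|^2=x^\T DG(G^\T D^2G)^{-1}G^\T Dx\geq\frac{\phi^2}{2}\cdot\frac{(g+a)^\T R(g+a)}{1+g^\T Rg}.
\]
Use Lemma \ref{lem_trace} with $\epsilon=\frac12$ and $\zeta=\sqrt2\Delta/9$, noting that $2\sqrt{6\ee}<9$.

\emph{Upper bound.} Put $\kappa=\kappa_{r+1}$ and $F=F_{r+1}$. Write $x=x'+x''$, where $x'$ keeps the coordinates with $d_i^2\geq3\kappa$. Let $\phi'=\|(I-F)^{1/2}x'\|$ and $\phi''=\|(I-F)^{1/2}x''\|$. Then
\[
\|x''\|\leq2\phi'',\qquad\kappa\|D^{-1}x'\|^2\leq\tfrac43\phi'^2.
\]
We may assume $x'\neq0$. Put $v=x'/\|x'\|$, $u=D^{-1}x'/\|D^{-1}x'\|$ and $C=D(I-vv^\T)D$. This matrix has rank $n-1\geq r$, and $Cu=0$. By the Sherman--Morrison formula,
\[
N_C(\kappa)=N_{D^2}(\kappa)-\frac{v^\T F(I-F)v}{v^\T(I-F)v}\leq r+\frac12-\frac34.
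\]
Realize $G$ as $ug^\T+(I-uu^\T)G'$ and define $S$ and $R$ by \eqref{SR}. Then $G^\T D^2G=S+hh^\T$, where
\[
h=G^\T Dv=\frac{\|x'\|}{\|D^{-1}x'\|}(g+a)
\]
and $a$ depends only on $G'$. Consequently,
\[
\|(I-\Pi)x'\|^2=\frac{\|x'\|^2}{1+h^\T S^{-1}h}\leq\frac{\kappa\|D^{-1}x'\|^2}{(g+a)^\T R(g+a)}.
\]
Use Lemma \ref{lem_trace} with $\epsilon=\frac14$ and $\zeta=\Delta/(2\sqrt{5\ee})$. With probability at least $1-\Delta$,
\[
\|(I-\Pi)x\|\leq2\phi''+\frac{\sqrt{80\ee/3}}{\Delta}\phi'\leq\frac9\Delta\sqrt{\phi'^2+\phi''^2},
\]
because $4+80\ee/3<81$.
\end{proof}

We also need an operator norm bound. It starts from the block splitting of \cite{HMT} and allows $r=k$. Write $|B|_w=\|B\|+\|B\|_F/\sqrt w$.

\begin{lem}\label{lem_op}
Let $1\leq k\leq r<n$, $w=r-k+1$, and $D=\diag(D_1,D_2)$ with $D_1$ of order $k$. For fixed $Y\in\mathbb R^{k\times k}$, with probability at least $1-\Delta$,
\[
\left\|(I-\Pi)\begin{bmatrix}D_1Y\\0\end{bmatrix}\right\|\leq c_\Delta|D_2|_w|Y|_w.
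\]
\end{lem}

\begin{proof}
Split $G$ into row blocks $G_1,G_2$ in the same way. Since $(I-\Pi)DGG_1^\dag Y=0$, the left-hand side is at most $\|X\|$, where $X=D_2G_2G_1^\dag Y$.

Let $\Gamma$ be an independent $k\times w$ Gaussian matrix, and put $l=\min\{k,w\}$. Choose $Z$, depending only on $\Gamma$, with $l$ orthonormal columns whose span contains $\mathcal R(Y\Gamma)$. Let $Z'$ be an orthonormal basis of $\mathcal R(G_1^\dag Z)$, chosen independently of $G_2$. Then
\[
\|X\Gamma\|\leq\|D_2G_2Z'\|\,\|G_1^\dag Z\|\,\|Y\Gamma\|.
\]
By rotation invariance and the Schur complement formula, $Z^\T(G_1G_1^\T)^{-1}Z$ is distributed as $(HH^\T)^{-1}$ for an $l\times(l+w-1)$ Gaussian matrix $H$. Also $\|X\Gamma\|\geq\|X\|\|\Gamma^\T v\|$, where $v$ is a leading right singular vector of $X$. Hence each of the following holds with probability at least $1-\Delta/4$:
\[
\|D_2G_2Z'\|\leq c_\Delta\sqrt w|D_2|_w,\quad
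\|Y\Gamma\|\leq c_\Delta\sqrt w|Y|_w,\quad
\|G_1^\dag Z\|\leq\frac{c_\Delta}{\sqrt w},\quad
\|X\|\leq\frac{c_\Delta}{\sqrt w}\|X\Gamma\|.
\]
The first two follow from Lemma \ref{lem_hmt} and Markov's inequality. The third follows from Lemma \ref{lem_hmt} if $l\geq2$ and from Lemma \ref{lem_ball} if $l=1$. The last follows from Lemma \ref{lem_ball}. Together they prove the claim.
\end{proof}

\subsection{Randomized Core Reduction}

We recall the method of \cite{ZW}. Fix an integer $q\geq0$, and let $\Omega_r$ consist of the first $r$ columns of an $n\times n$ Gaussian matrix $\Omega$. Let $Q_r$ be an orthonormal basis of $\mathcal R((AA^\T)^qA\Omega_r)$, and put
\[
A_r=Q_rQ_r^\T A,\qquad E_r=A-A_r,\qquad P_r=A_r^\dag A_r.
\]
Almost surely $A_r$ has rank $r$. With its compact SVD $A_r=U_1\Sigma_1V_1^\T$, the reduced TLS problem has the augmented matrix
\begin{equation}\label{core}
\begin{bmatrix}\Sigma_1&U_1^\T b\\0&\|b-U_1U_1^\T b\|\end{bmatrix},
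\end{equation}
whose smallest singular value is $\mu_r$. Interlacing and Weyl's inequality give
\begin{equation}\label{mu}
\mu_r\leq\hat\sigma_r\leq\sigma_r,\qquad\mu_r\leq\|(I-Q_rQ_r^\T)b\|,\qquad\mu_r\leq\bar\sigma_{r+1}+\|E_r\|.
\end{equation}
Put $\omega_r=\mu_r^2/\hat\sigma_r^2$. We call $r$ \emph{admissible} if $\omega_r<1$. This is the usual TLS genericity condition, which \eqref{old} also requires. For admissible $r$, the vector $\hat x_r$ is the unique solution in $\mathcal R(A_r^\T)$ of
\begin{equation}\label{normal}
(A_r^\T A_r-\mu_r^2I)\hat x_r=A_r^\T b,
\end{equation}
and, being a TLS solution, it satisfies $\|b-A_r\hat x_r\|=\mu_r\sqrt{1+\|\hat x_r\|^2}$.

The range of $P_r$ is $\mathcal R((A^\T A)^{q+1}\Omega_r)$. The ranges of $P_r$ and $Q_r$ therefore increase with $r$. With $G=V^\T\Omega_r$,
\begin{equation}\label{coord}
U^\T Q_rQ_r^\T U=\Pi\quad\text{for }D=\Sigma^{2q+1},\qquad
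V^\T P_rV=\Pi\quad\text{for }D=\Sigma^{2q+2}.
\end{equation}
Since $A_r$ is an orthogonal projection of $A$ and $\mathcal R(Q_r)\subset\mathcal R(A)$, we also have
\begin{equation}\label{basic}
A_r^\dag A=P_r,\qquad A_r^\dag=P_rA^\dag,\qquad A^\T A=A_r^\T A_r+E_r^\T E_r.
\end{equation}

\begin{lem}\label{lem_id}
Let $r$ be admissible and $M_r=\mu_r^2(A_r^\T A_r)^\dag$, so that $\|M_r\|=\omega_r$. For $z\in\mathbb R^n$ and $s=b-Az$,
\begin{align}
\hat x_r-z&=-(I-P_r)z+A_r^\dag s+M_r\hat x_r,\label{id1}\\
\|\hat x_r-z\|&\leq\|(I-P_r)z\|+\frac{\|A_r^\dag s\|+\omega_r\|z\|}{1-\omega_r},\label{id2}\\
\|b-A\hat x_r\|&\leq\|s\|+\|E_r\|\|\hat x_r-z\|+\frac{\mu_r^2}{\hat\sigma_r}\|\hat x_r\|.\label{id3}
\end{align}
\end{lem}

\begin{proof}
Multiplying \eqref{normal} by $(A_r^\T A_r)^\dag$ gives $(I-M_r)\hat x_r=A_r^\dag b=P_rz+A_r^\dag s$, which is \eqref{id1}. Equivalently, $(I-M_r)(\hat x_r-P_rz)=A_r^\dag s+M_rz$, and \eqref{id2} follows. Finally, $Q_rQ_r^\T(b-A\hat x_r)=A_r(A_r^\dag b-\hat x_r)=-A_rM_r\hat x_r$, so
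\[
b-A\hat x_r=(I-Q_rQ_r^\T)s-E_r(\hat x_r-z)-A_rM_r\hat x_r.
\]
As $\|A_rM_r\|=\mu_r^2/\hat\sigma_r$, this proves \eqref{id3}.
\end{proof}

In \cite{ZW}, the rank $r$ is determined by a tolerance supplied by the user. Algorithm \ref{alg} instead stops when the TLS correction belonging to $\hat x_r$ reaches the noise level. Each step needs $2q+3$ products of $A$ or $A^\T$ with a vector. We assume exact arithmetic.

\begin{algorithm}[ht]
\caption{Randomized core reduction with a discrepancy principle}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, an integer $q\geq1$, a noise level $\delta>0$, a constant $\tau>1$.
\Ensure An index $\hat r$ and the solution $\hat x_{\hat r}$.
\For{$r=1,2,\ldots,n$}
\State Draw the $r$-th column of $\Omega$, and update $Q_r$ and the SVD of $Q_r^\T A$.
\State Form \eqref{core}. If $r$ is admissible, compute $\hat x_r$.
\If{$r$ is admissible and $\|b-A\hat x_r\|\leq\tau\delta\sqrt{1+\|\hat x_r\|^2}$}
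\State \Return $\hat r=r$ and $\hat x_r$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec_err}

We first compare $\hat x_r$ with $\tilde x$. Both $A_r$ and $\tilde A$ are orthogonal projections of $A$, so their Gram matrices differ only at second order.

\begin{thm}\label{thm_ttls}
Let $r$ be admissible, let $\tilde x$ be the truncated TLS solution with parameter $t\leq r$, and put $\eta=\bar\sigma_{t+1}+\|A-A_r\|$. Then $\|\tilde r\|\leq\min\{\eta,\|b\|\}$ and
\begin{align}
\|\hat x_r-\tilde x\|&\leq\frac{\eta\left(\|\tilde r\|+4\eta\|\tilde x\|\right)}{\hat\sigma_r^2-\mu_r^2},\label{new}\\
\|b-A\hat x_r\|&\leq\bar\sigma_{t+1}\sqrt{1+\|\tilde x\|^2}+\eta\|\hat x_r-\tilde x\|+\frac{\eta^2}{\hat\sigma_r}\|\hat x_r\|.\label{newres}
\end{align}
\end{thm}

\begin{proof}
Put $\tilde E=A-\tilde A$. The matrix $[\tilde E,~\tilde r]=[A,~b]-[\tilde A,~\tilde b]$ is the projection of $[A,~b]$ onto $\mathcal R(\tilde A)^\perp$, and it has norm $\bar\sigma_{t+1}$. This gives the bound on $\|\tilde r\|$. It also shows that $s=b-A\tilde x=\tilde r-\tilde E\tilde x$ satisfies $\tilde A^\T s=0$. Hence
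\[
\hat\sigma_r^2\|A_r^\dag s\|\leq\|A_r^\T s\|=\|(A_r-\tilde A)^\T s\|\leq\eta(\|\tilde r\|+\eta\|\tilde x\|).
\]
Next, $\tilde A$ has rank $t$, so $\tilde x=\tilde A^\T\tilde Ay$ with $\|y\|\leq\|\tilde x\|/\sigma_t^2(\tilde A)$. By \eqref{basic},
\[
\tilde A^\T\tilde A=A^\T A-\tilde E^\T\tilde E=A_r^\T A_r+E_r^\T E_r-\tilde E^\T\tilde E.
\]
Since $(I-P_r)A_r^\T=0$, the number $\beta=\|(I-P_r)\tilde x\|$ is at most $\eta^2\|y\|$. It is also at most $\|\tilde x\|$. By Weyl's inequality,
\[
\hat\sigma_r^2\beta\leq\sigma_t^2\beta\leq\left(\sigma_t^2(\tilde A)+\|\tilde E\|^2\right)\beta\leq2\eta^2\|\tilde x\|.
\]
Finally, $\mu_r\leq\eta$ by \eqref{mu}. Substituting these bounds in \eqref{id2} gives \eqref{new}. Inequality \eqref{newres} follows from \eqref{id3} and $\|s\|\leq\bar\sigma_{t+1}\sqrt{1+\|\tilde x\|^2}$.
\end{proof}

\begin{rem}
In the setting of \eqref{old} we have $\eta\leq c_1\sigma_{k+1}$. Thus \eqref{new} improves \eqref{old} term by term whenever $\eta\leq\|A\|/2$, and the leading term of \eqref{newres} no longer contains $c_1$. The order $\eta^2$ is sharp by Example \ref{ex_order}. However, $\eta$ is small compared with $\hat\sigma_r$ only if $t=r$ and the spectrum has a gap there. The remaining theorems need no gap.
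\end{rem}

For $p\in\{2q+1,2q+2\}$ and $1\leq j\leq n$, define $\theta_j^{(p)}>0$ and the filter factors $f_{ij}^{(p)}$ by
\begin{equation}\label{filter}
f_{ij}^{(p)}=\frac{\sigma_i^{2p}}{\sigma_i^{2p}+(\theta_j^{(p)})^{2p}},\qquad\sum_{i=1}^nf_{ij}^{(p)}=j-\frac12,
\end{equation}
and put $f_{i,n+1}^{(p)}=1$. These are the diagonal entries of $F_j$ in Lemma \ref{lem_proj} for $D=\Sigma^p$. We omit the superscript when $p=2q+2$.

\begin{thm}\label{thm_two}
Let $q\geq0$ and $1\leq r\leq n$. For a fixed $z\in\mathbb R^n$, define the deterministic quantity
\[
\mathcal E_r(z)=\left(\sum_{i=1}^n(1-f_{i,r+1})(v_i^\T z)^2+\sum_{i=1}^nf_{ir}\frac{\left(u_i^\T(b-Az)\right)^2}{\sigma_i^2}\right)^{1/2}.
\]
With probability at least $1-\Delta$, if $r$ is admissible, then
\[
\frac{\Delta}{36}\,\mathcal E_r(z)-\omega_r\|\hat x_r\|\leq\|\hat x_r-z\|\leq\frac{36}{\Delta}\,\mathcal E_r(z)+\omega_r\|\hat x_r\|.
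\]
\end{thm}

\begin{proof}
In \eqref{id1}, the vectors $(I-P_r)z$ and $A_r^\dag s=P_rA^\dag s$ are orthogonal, and $\|M_r\hat x_r\|\leq\omega_r\|\hat x_r\|$. By \eqref{coord} we may apply \eqref{proj2} to $V^\T z$ and \eqref{proj1} to $V^\T A^\dag s$. Give each of the four inequalities the failure probability $\Delta/4$, and use the triangle inequality.
\end{proof}

\begin{rem}
The vector $z$ may be the truncated TLS solution for any $t$, the full TLS solution considered in \cite[Theorem 3.1]{ZW}, or the exact solution. The term $\omega_r\|\hat x_r\|$ is available from the computation. By \eqref{mu}, $\omega_r\leq\|(I-Q_rQ_r^\T)b\|^2/\hat\sigma_r^2$. Lemma \ref{lem_proj} bounds the numerator a priori, and Lemma \ref{lem_reg} below bounds the denominator.
\end{rem}

To obtain convergence rates, we measure the regularity of the spectrum by a number $K\geq1$. Let $q\geq1$ and $\varrho_{ij}=\min\{\sigma_i/\sigma_j,\sigma_j/\sigma_i\}$. We require that for every $j\leq n$ there is an integer $w\geq1$ such that
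\begin{equation}\label{reg}
\varrho_{ij}\geq\frac1K\quad(1\leq i\leq n,\ |i-j|<w),\qquad\sum_{i=1}^n\varrho_{ij}^{2q}\leq K^{2q}w.
\end{equation}
\emph{Every} matrix of rank $n$ satisfies \eqref{reg} with $w=1$ and $K=n^{1/(2q)}$, and hence with $K=2$ if $q\geq\frac12\log_2n$. For the usual decay laws, $K$ is independent of $n$ already for $q=1$; see Example \ref{ex_decay}.

\begin{lem}\label{lem_reg}
Assume \eqref{reg}, and let $p\in\{2q+1,2q+2\}$ and $1\leq j\leq n$. Then $\theta_j^{(p)}\leq2K\sigma_j$ if $\sigma_1>K\sigma_j$, and $\theta_j^{(p)}\geq\sigma_j/(2K)$ if $\sigma_n<\sigma_j/K$. In all cases,
\begin{equation}\label{fbound}
1-f_{ij}^{(p)}\leq\min\{1,2K\sigma_j/\sigma_i\}^{2p},\qquad f_{ij}^{(p)}\leq\min\{1,2K\sigma_i/\sigma_j\}^{2p}.
\end{equation}
For each $1\leq r\leq n$, with probability at least $1-\Delta$,
\begin{equation}\label{opbound}
\|E_r\|\leq c_\Delta K^3\sigma_{r+1},\qquad\hat\sigma_r\geq\sigma_r/(c_\Delta K^3).
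\end{equation}
\end{lem}

\begin{proof}
Scale so that $\sigma_j=1$. If $\sigma_1\leq K$, the first inequality in \eqref{fbound} is trivial. Otherwise $k=j-w\geq1$, and \eqref{reg} gives
\begin{equation}\label{tailsum}
\sigma_{k+1}\leq K,\qquad\sum_{i>k}\sigma_i^{2p}\leq(w-1)K^{2p}+K^{2q}w\leq2wK^{2p}.
\end{equation}
With $2K$ in place of $\theta_j^{(p)}$, the sum in \eqref{filter} is then at most $k+2w/4^p\leq j-\frac12$. Thus $\theta_j^{(p)}\leq2K$, and the first inequality in \eqref{fbound} follows.

Now let $j\geq2$, and let $\Pi$ be associated with $D=\Sigma^p$ and $j-1$ samples. We claim that
\begin{equation}\label{claim}
\|(I-\Pi)\Sigma\|\leq c_\Delta K^3\sigma_j
\end{equation}
with probability at least $1-\Delta/2$. Again we may assume $\sigma_j=1$ and $\sigma_1>K$. Let $Y$ be diagonal of order $k$, with entries $\sigma_i^{1-p}$ where $\sigma_i>K^3$ and zero elsewhere. Then $\|\Sigma-\diag(D_1Y,0)\|\leq K^3$. For $\sigma_i>K^3$ we have $\sigma_i^{2-2p}\leq\sigma_i^{-4q}\leq K^{-6q}\varrho_{ij}^{2q}$, so $|Y|_w\leq2K^{-2q}$. By \eqref{tailsum}, $|D_2|_w\leq3K^p$. The product is at most $6K^2$, and Lemma \ref{lem_op} proves \eqref{claim}. With $p=2q+1$ and $j=r+1$, this is the first bound in \eqref{opbound} for $r<n$.

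Replacing $\sigma_i$ by $1/\sigma_{n+1-i}$ preserves \eqref{reg} and replaces $\theta_j^{(p)}$ by $1/\theta_{n+1-j}^{(p)}$. This gives the lower bound on $\theta_j^{(p)}$ and the second inequality in \eqref{fbound}. Moreover, $1/\hat\sigma_r=\|P_rA^\dag\|$. By \eqref{coord} and \eqref{dual}, this is distributed as the left-hand side of \eqref{claim} for the reciprocal spectrum, with $p=2q+2$ and $j=n-r+1$. The second bound in \eqref{opbound} follows for $r<n$. For $r=n$, both bounds hold because $A_n=A$.
\end{proof}

We can now prove the main result. Algorithm \ref{alg} does not use the smoothness $\nu$ or the numbers $\rho$ and $K$.

\begin{thm}\label{thm_rate}
Let $\|A\|=1$ and $q\geq1$, and assume \eqref{reg}. Let $0<\nu\leq2q+2$, $\rho>0$ and $\tau>1$. There are $C,\delta_0>0$, depending only on $K,\nu,\rho,\tau,\Delta$, with the following property. Suppose that $0<\delta\leq\delta_0$ and that the exact solution $x_0$ satisfies
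\begin{equation}\label{source}
\|b-Ax_0\|\leq\delta\sqrt{1+\|x_0\|^2},\qquad
\|x_0-(A^\T A)^{\nu/2}y\|\leq\rho\,\delta^{\nu/(\nu+1)}
\end{equation}
for some $y$ with $\|y\|\leq\rho$. Then, with probability at least $1-\Delta$, Algorithm \ref{alg} returns a solution, and
\[
\|\hat x_{\hat r}-x_0\|\leq C\delta^{\nu/(\nu+1)},\qquad
\hat r\leq\#\{i:\sigma_i\geq\delta^{1/(\nu+1)}/C\}.
\]
\end{thm}

\begin{proof}
Take $\delta_0<1$, and put
\[
\varepsilon_0=\delta^{1/(\nu+1)},\qquad\alpha=\varepsilon_0^\nu,\qquad\gamma=\sqrt{1+\|x_0\|^2},\qquad s=b-Ax_0.
\]
Then $\delta=\varepsilon_0\alpha$, $1\leq\gamma\leq1+2\rho$ and $\|s\|\leq\gamma\delta$. Below, $c$ denotes constants depending only on $K,\nu,\rho,\Delta$. An integer $J\geq1$ will be fixed in terms of these constants and $\tau$, and $\delta_0$ is chosen after $J$.

\emph{Step 1. A scale that carries little noise.} Define $H(\varepsilon)\geq0$ by
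\[
H(\varepsilon)^2=\sum_i\min\{\sigma_i/\varepsilon,\,\varepsilon/\sigma_i\}^2(u_i^\T s)^2.
\]
Summing two geometric series gives $\sum_{l\in\mathbb Z}H(2^{-l}\varepsilon_0)^2\leq\frac83\|s\|^2$. So there is an $\varepsilon=2^{-l}\varepsilon_0$ with $J\leq l<2J$ such that
\begin{equation}\label{scale}
H(\varepsilon)\leq2\gamma\delta/\sqrt J,\qquad\varepsilon\alpha\leq2^{-J}\delta,\qquad\delta/\varepsilon\leq4^J\alpha.
\end{equation}
Let $r$ be the index with $\sigma_r>\varepsilon\geq\sigma_{r+1}$. It lies between $1$ and $n$ and does not depend on $\Omega$.

\emph{Step 2. Estimates at the index $r$.} By \eqref{fbound}, for $0\leq\beta\leq p$,
\[
\sqrt{1-f_{i,r+1}^{(p)}}\leq\left(\frac{2K\varepsilon}{\sigma_i}\right)^\beta,\qquad
\frac{\sqrt{f_{ir}}}{\sigma_i}\leq\frac{4K^2}{\varepsilon}\min\left\{\frac{\sigma_i}{\varepsilon},\frac{\varepsilon}{\sigma_i}\right\}.
\]
Lemmas \ref{lem_proj} and \ref{lem_reg} therefore give an event of probability at least $1-\Delta$ on which
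\begin{equation}\label{event}
\begin{gathered}
\|(I-P_r)x_0\|\leq c\alpha,\qquad\|(I-Q_rQ_r^\T)Ax_0\|\leq c\varepsilon\sqrt\alpha,\\
\|A_r^\dag s\|\leq cH(\varepsilon)/\varepsilon,\qquad\|E_r\|\leq c\varepsilon,\qquad\hat\sigma_r\geq\varepsilon/c.
\end{gathered}
\end{equation}
To check the first two bounds, split $x_0$ into $(A^\T A)^{\nu/2}y$ and a remainder of norm at most $\rho\alpha$. For the first, use $p=2q+2$, with $\beta=\nu$ and $\beta=0$ on the two parts. For the second, use $p=2q+1$, with $\beta=1+\nu/2$ and $\beta=1$, and recall that $\sigma_i\leq1$. This choice is allowed because $1+\nu/2\leq q+2\leq2q+1$. From now on we work on the event \eqref{event}.

\emph{Step 3. The algorithm stops no later than $r$.} For small $\delta_0$ we have $4^J\alpha\leq\sqrt\alpha$. Then \eqref{mu}, \eqref{scale} and \eqref{event} give
\[
\mu_r\leq\gamma\delta+c\varepsilon\sqrt\alpha\leq c\varepsilon\sqrt\alpha,\qquad
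\omega_r\leq c\alpha,\qquad\mu_r^2/\hat\sigma_r\leq c\varepsilon\alpha.
\]
In particular $\omega_r\leq\frac12$ for small $\delta_0$, so $r$ is admissible. By \eqref{id2},
\[
\|\hat x_r-x_0\|\leq c\left(\alpha+H(\varepsilon)/\varepsilon\right)\leq c\sqrt\alpha,
\]
and so $\|\hat x_r\|\leq c$. Now \eqref{id3} and \eqref{scale} yield
\[
\|b-A\hat x_r\|\leq\gamma\delta+c\left(\varepsilon\alpha+H(\varepsilon)\right)\leq\gamma\delta\left(1+c2^{-J}+cJ^{-1/2}\right).
\]
Fix $J$ so that the last factor is at most $(1+\tau)/2$. For small $\delta_0$,
\[
\tau\sqrt{1+\|\hat x_r\|^2}\geq\tau(\gamma-c\sqrt\alpha)\geq\tfrac{1+\tau}{2}\gamma.
\]
Hence $r$ passes the stopping test, and $\hat r\leq r$. Since $\sigma_r>4^{-J}\varepsilon_0$, the bound on $\hat r$ follows.

\emph{Step 4. The error at the stopping index.} Put $d=\|\hat x_{\hat r}-x_0\|$. The spaces are nested, so $P_r\hat x_{\hat r}=\hat x_{\hat r}$. By \eqref{basic},
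\[
\hat x_{\hat r}-x_0=A_r^\dag A(\hat x_{\hat r}-x_0)-(I-P_r)x_0.
\]
The stopping test gives $\|A(\hat x_{\hat r}-x_0)\|\leq\tau\delta(\gamma+d)+\gamma\delta$. With \eqref{scale} and \eqref{event} we obtain
\[
d\leq c\alpha+c4^J\alpha\,(\gamma+\tau\gamma+\tau d).
\]
For small $\delta_0$, the coefficient of $d$ on the right is at most $\frac12$. Thus $d\leq C\alpha$.
\end{proof}

\begin{rem}
No method has a better order under \eqref{source}. Indeed, for $b=0$ and $\delta=\rho\sigma_j^{\nu+1}$, both vectors $x_0=\pm\rho\sigma_j^\nu v_j$ satisfy \eqref{source}, and their distance is $2\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$. This is the classical argument; see \cite{EHN}.
\end{rem}

\begin{rem}
Condition \eqref{source} covers noise in the matrix. Suppose that $A_0x_0=b_0$, $\|[A-A_0,~b-b_0]\|\leq\delta\leq1$, and $x_0=(A_0^\T A_0)^{\nu/2}y$ with $\|y\|\leq\rho$. The first inequality in \eqref{source} is immediate. By \cite{AP}, a H\"older function $\psi$ of order $\beta\in(0,1)$ on $\mathbb R$ satisfies $\|\psi(X)-\psi(X')\|\leq c_{\psi,\beta}\|X-X'\|^\beta$ for symmetric $X,X'$. Apply this with $\psi(\xi)=\min\{|\xi|,2\}^\nu$ and $\beta=\nu/(\nu+1)$ to $\left[\begin{smallmatrix}0&A^\T\\A&0\end{smallmatrix}\right]$ and its analogue for $A_0$. The second inequality follows, with $\rho$ multiplied by a constant depending on $\nu$. Condition \eqref{reg} always refers to the observed matrix $A$.
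\end{rem}

The restriction $\nu\leq2q+2$ cannot be removed by another stopping rule. In the next theorem, $x_0=v_1$ satisfies \eqref{source} with $\rho=1$ for every $\nu$.

\begin{thm}\label{thm_sat}
Let $\|A\|=1$ and $q\geq1$, and assume \eqref{reg}. There are $L,c,\varepsilon_1>0$, depending only on $K,q,\Delta$, with the following property. Suppose that $K\sigma_n<\sigma_j\leq\varepsilon_1$, and put
\[
\delta=L\sigma_j^{2q+3},\qquad x_0=v_1,\qquad b=u_1+\delta u_j.
\]
Then, with probability at least $1-\Delta$,
\[
\|\hat x_r-x_0\|\geq c\,\delta^{(2q+2)/(2q+3)}\qquad\text{for all admissible $r$ simultaneously.}
\]
\end{thm}

\begin{proof}
Put $p=2q+2$ and $\varepsilon=\sigma_j$, and take $\varepsilon_1<1/K$. Then $j\geq2$, and Lemma \ref{lem_reg} gives $\varepsilon/(2K)\leq\theta_j\leq2K\varepsilon$. Thus $(1-f_{1j})/\varepsilon^{2p}$ and $f_{jj}$ are bounded below in terms of $K$ and $q$. Note that $E_rv_1=(I-Q_rQ_r^\T)u_1$. By Lemmas \ref{lem_proj} and \ref{lem_reg}, with probability at least $1-\Delta$,
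\[
\|(I-P_{j-1})v_1\|\geq a_1\varepsilon^p,\qquad\|P_jv_j\|\geq a_1,\qquad
\|E_{j-1}v_1\|\leq a_2\varepsilon^{p-1},\qquad\|E_{j-1}\|\leq a_2\varepsilon,
\]
where $a_1,a_2>0$ depend only on $K,q,\Delta$.

If $r<j$, then $\hat x_r\in\mathcal R(P_{j-1})$, so $\|\hat x_r-v_1\|\geq a_1\varepsilon^p$.

Let $r\geq j$. By nesting, the last three bounds also hold for $P_r$ and $E_r$. With $s=\delta u_j$ we get
\[
\|A_r^\dag s\|=\frac\delta\varepsilon\|P_rv_j\|\geq a_1L\varepsilon^p.
\]
Multiplying \eqref{id1} by $P_r$ gives $A_r^\dag s=(P_r-M_r)(\hat x_r-v_1)-M_rv_1$, where $\|P_r-M_r\|\leq1$. By \eqref{basic}, $v_1=A^\T Av_1=A_r^\T A_rv_1+E_r^\T E_rv_1$. By \eqref{mu}, $\mu_r\leq\delta+\|E_rv_1\|$. Since $\|M_r\|<1$,
\[
\|M_rv_1\|\leq\mu_r^2+\|E_r\|\|E_rv_1\|\leq2\delta^2+3a_2^2\varepsilon^p.
\]
Choose $L=(3a_2^2+2)/a_1$, and then $\varepsilon_1$ so small that $2\delta^2\leq\varepsilon^p$. It follows that $\|\hat x_r-v_1\|\geq\varepsilon^p$. As $\varepsilon^p=(\delta/L)^{p/(p+1)}$, both cases give the claim.
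\end{proof}

\section{Examples}\label{sec_ex}

The examples below are analytic. They concern the size of $K$, the need for a hypothesis such as \eqref{reg}, and the order in Theorem \ref{thm_ttls}.

\begin{exam}\label{ex_decay}\rm
If \eqref{reg} holds for $q=1$, it holds for all $q\geq1$ with the same $K$. We check it for $q=1$ in two cases, where $\asymp$ means equality up to fixed positive factors.

(1) \emph{Mildly and moderately ill-posed problems:} $\sigma_i\asymp i^{-\beta}$ with $\beta>\frac12$. Take $w=\lceil j/2\rceil$. Then $|i-j|<w$ implies $j/2<i<3j/2$, and $\sum_i\varrho_{ij}^2$ is at most a constant times $j+\sum_{i>j}(j/i)^{2\beta}\leq j+j/(2\beta-1)$.

(2) \emph{Severely ill-posed problems:} $\sigma_i\asymp\exp(-ai^\beta)$ with $a,\beta>0$. For $\beta\geq1$, take $w=1$ and use $|i^\beta-j^\beta|\geq|i-j|$. For $\beta<1$, take $w=\lceil j^{1-\beta}/2\rceil$, so that $|i^\beta-j^\beta|\leq1$ when $|i-j|<w$. We have $|i^\beta-j^\beta|\geq\beta(2j)^{\beta-1}|i-j|$ for $i\leq2j$, and $i^\beta-j^\beta\geq(1-2^{-\beta})i^\beta$ for $i>2j$. Hence $\sum_i\varrho_{ij}^2=O(j^{1-\beta})$.

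In both cases $K$ is independent of $n$. For these problems, one subspace iteration gives the optimal rates up to $O(\delta^{4/5})$, and two give them up to $O(\delta^{6/7})$.
\end{exam}

\begin{exam}\rm
Fix $0<\delta<1$. Let $A$ be $\diag(1,\sigma_2,\ldots,\sigma_n)$ with a zero row appended, where $\sigma_2,\ldots,\sigma_n$ are distinct numbers in $[\delta/6,\delta/3]$. With the coordinate vectors $e_i$, take $x_0=e_1$ and $b=e_1+\delta e_{n+1}$. For admissible $r\geq2$,
\[
\delta\leq\|b-A_r\hat x_r\|=\mu_r\sqrt{1+\|\hat x_r\|^2}\leq\tfrac\delta3\sqrt{1+\|\hat x_r\|^2},
\]
so the error is at least $\sqrt8-1$. For $r=1$ and $n>3$,
\[
\mathbb E\|P_1e_1\|^2\leq(6/\delta)^{4q+4}\,\mathbb E\frac{\Omega_{11}^2}{\sum_{i\geq2}\Omega_{i1}^2}=\frac{(6/\delta)^{4q+4}}{n-3}.
\]
Suppose that $n\geq3+2(6/\delta)^{4q+4}/\Delta$. By Markov's inequality, with probability at least $1-\Delta$, every admissible $r$ has error at least $1/\sqrt2$. At a fixed noise level, a guarantee for all matrices therefore requires $q$ to grow like $\log n$.
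\end{exam}

\begin{exam}\label{ex_order}\rm
Let $A=\diag(1,h)$, $b=(1,h)^\T$, $t=r=1$ and $q\geq1$. Fix $\Omega$ with $\Omega_{11}\neq0$, and let $h\to0$. The leading left singular vector of $[A,~b]$ is proportional to $(1,\,h/2+O(h^3))^\T$, so the second component of $\tilde x$ is $h^2/2+O(h^4)$. The vector $\hat x_1$ is bounded and parallel to $(\Omega_{11},h^{2q+2}\Omega_{21})^\T$, so its second component is $O(h^4)$. Here $\eta\asymp h$ and $\hat\sigma_1^2-\mu_1^2\to1$. Both sides of \eqref{new} are thus of exact order $\eta^2$.
\end{exam}

\section{Conclusion}\label{sec_con}

When the spectrum has a gap at the truncation index, the randomized core reduction of Zhang and Wei agrees with the truncated TLS solution to second order. For an arbitrary spectrum, its error is described from above and below by explicit filter factors, up to a computable term caused by the TLS shift. With a discrepancy principle and $q\geq1$, it is an order-optimal regularization method precisely for $\nu\leq2q+2$. We have not optimized the constants in Theorem \ref{thm_rate}, and those given by the proof grow rapidly as $\tau\to1$ or $\Delta\to0$. Convergence rates for $q=0$, non-Gaussian samples and multiple right-hand sides are not treated here.

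\end{document}
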